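# A Smooth Differential Game without a Measurable Nash Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a two person differential game in $\mathbb R^4$ with smooth data in which no Lebesgue measurable pair of functions satisfies the stability conditions that generalize the system of Hamilton–Jacobi equations, even up to a small fixed error. Nor are these conditions satisfied by the closure of the graph of a continuous function defined on a dense set. Both statements persist under uniformly small perturbations of the terminal payoffs. Consequently, for small $\varepsilon$ the game has no universal $\varepsilon$-equilibrium in nonrandomized Borel feedback strategies.

## 1. Introduction

In this paper we ask whether the equilibrium payoffs of a nonzero-sum differential game can always be described by a function of the position. At a fixed initial position, equilibria exist under the Isaacs condition by the punishment technique of Kononenko [8] and Kleimenov [7]. Feedback strategies that form an equilibrium at all positions at once are usually sought through a system of Hamilton–Jacobi equations. This system has been solved for some one-dimensional games [4, 6], but it is ill-posed in general [5], and no general existence theorem is available (see [3]).

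Averboukh [1] described equilibrium payoffs by closed multivalued maps and replaced the system by weaker stability conditions on a pair of continuous functions. In [2] he proved that, for separated dynamics, a multivalued solution of the stability conditions always exists, while a continuous one may not. His example has a single jump. This leaves open the existence of discontinuous solutions, exact or approximate. We show that measurable ones need not exist, and that allowing several values on the discontinuity set does not restore existence.

The closest result we know is Levy's discrete time discounted game with deterministic transitions and perfect information, which has no stationary approximate equilibrium and no Markovian equilibrium [9]. The idea of deriving nonmeasurability from a switching relation along a shift of digits comes from that paper and from Simon [10]. In a discounted game with finitely many actions, however, late stages matter little, and backward induction gives time-dependent approximate equilibria. Here the strategies depend on time, the motions are continuous, the data are smooth, and the obstruction survives a fixed error. The main new step is to force every approximate solution of the two kinds above to reproduce a prescribed pattern with infinitely many scales, up to a translation.

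## 2. Preliminaries

Consider the system
$$\dot p=f_0(t,p)+uf_1(t,p)+vf_2(t,p),\qquad t\in[0,\vartheta],\quad p\in\mathbb R^n,\quad u,v\in[-1,1].\tag{1}$$
Player I chooses $u$ and maximizes $\sigma_1(p(\vartheta))$. Player II chooses $v$ and maximizes $\sigma_2(p(\vartheta))$. A *motion* is a solution of (1) under measurable controls. We write $\sigma=(\sigma_1,\sigma_2)$ and use the maximum norm.

**Definition 1.** Let $\varepsilon\ge0$. A map $\mathcal T$ from $[0,\vartheta]\times\mathbb R^n$ to nonempty subsets of $\mathbb R^2$ is an *$\varepsilon$-value* if the following holds for all $(t,p)$, $J\in\mathcal T(t,p)$ and $t'\in[t,\vartheta]$.

- **(S1)** If $t=\vartheta$, then $|J-\sigma(p)|\le\varepsilon$.
- **(S2)** There are a motion $p(\cdot)$ from $(t,p)$ and $J'\in\mathcal T(t',p(t'))$ with $|J'-J|\le\varepsilon$.
- **(S3)** For each player $i$ and each constant control of that player, there are a control of the opponent and $J'\in\mathcal T(t',p(t'))$ with $J_i'\le J_i+\varepsilon$. Here $p(\cdot)$ is the resulting motion from $(t,p)$.

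A single-valued $\varepsilon$-value is called an *$\varepsilon$-value function*.

For $\varepsilon=0$ these are the conditions of [2, Theorem 4.1], without semicontinuity. They hold for the continuous pairs of [1, Corollary 1], and in particular for classical solutions of the Hamilton–Jacobi system [2, Propositions 3.1–3.3].

Let $U(t,p)$ and $V(t,p)$ be feedback strategies, and let $\Delta$ be a partition of $[t,\vartheta]$. In the step-by-step motion from $(t,p)$, each strategy is evaluated at the points of $\Delta$ and its value is held until the next point. Denote the resulting pair of payoffs by $c^\Delta(t,p)$.

**Definition 2.** The pair $(U,V)$ is a *universal $\varepsilon$-equilibrium* if there is $\delta>0$ with the following property. For every $(t,p)$ and all partitions $\Delta,\Delta'$ of fineness at most $\delta$, no control of player $i$ yields more than $c_i^\Delta(t,p)+\varepsilon$ against the opponent's strategy applied along $\Delta'$.

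## 3. Main result

**Theorem 1.** *There exist $\varepsilon_0>0$ and a game (1) with $n=4$, $\vartheta=2$ and $p=(x,y,z,s)$ that has the following properties. The functions $f_0,f_1,f_2,\sigma$ are $C^\infty$ and bounded together with all their derivatives. At each time at most one player influences the motion. For every $\varepsilon\le\varepsilon_0$:*

1. *No $\varepsilon$-value function is Lebesgue measurable. More precisely, for every $\varepsilon$-value function $c$ there is a nonempty open box $\Pi=(0,\delta)\times(0,1)\times B$, $B\subset\mathbb R^3$, on which*
$$|c_i(t,x+2^{-m},y,z,s)-c_i(t,x,y,z,s)|\ge\tfrac14,\qquad i=1,2,\tag{2}$$
*whenever $x$ is not a dyadic rational and its $m$-th binary digit is $0$.*
2. *If $\Omega\subset[0,2]\times\mathbb R^4$ is dense and $c:\Omega\to\mathbb R^2$ is continuous, then the closure of the graph of $c$ is not the graph of an $\varepsilon$-value.*

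The game is defined in Section 4, and Theorem 1 is proved in Section 5.

Statement 2 applies, for example, to a piecewise continuous function with all its limit values admitted on the discontinuity set. Thus the obstruction does not come from a convention about jumps. Since (S1) allows an error, both statements remain true for $\varepsilon\le\varepsilon_0/2$ and all terminal payoffs within uniform distance $\varepsilon_0/2$ of $\sigma$.

**Corollary 1.** *For the dynamics of Theorem 1 and any continuous terminal payoffs within $\varepsilon_0/2$ of $\sigma$, there is no universal $\varepsilon$-equilibrium in Borel feedback strategies with $\varepsilon\le\varepsilon_0/4$.*

*Proof.* Suppose there is one. Let $c(t,p)$ be the payoff for the partition of $[t,2]$ into $N$ equal parts, where $N\ge2/\delta$ is fixed. The function $c$ is Borel. Following one's own strategy is a particular deviation, so $|c^\Delta-c|\le\varepsilon$ for every $\Delta$ of fineness at most $\delta$.

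Take such a partition containing $t'$. The step-by-step motion gives (S2) with error $2\varepsilon$. Holding a constant control until $t'$ and then returning to the strategy gives (S3) with error $2\varepsilon$. This contradicts statement 1. ∎

**Remark 1.** The proof of Theorem 1 uses (S3) only on intervals where the opponent has no influence. Hence statement 1 also applies to other definitions of feedback motion. It suffices that each position is assigned a motion, that tails of assigned motions are assigned motions, and that on such intervals a player gains at most $\varepsilon$ by holding a constant control and then resuming the assigned play.

**Remark 2.** The theorem concerns nonrandomized play. Relaxed controls are included, because (1) is affine in the controls. We claim no robustness with respect to the dynamics, and nothing about notions of weak solution that do not imply (S1)–(S3). By [2], our game does have an exact multivalued value.

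## 4. Example

### Stages and types

Fix smooth functions $\chi,\kappa:\mathbb R\to[0,1]$ such that $\chi=1$ on $[-\frac12,\frac12]$, $\chi=0$ outside $(-1,1)$, $\kappa=0$ on $(-\infty,-1]$ and $\kappa=1$ on $[0,\infty)$.

Time is divided into intervals called *stages*. During a stage only one coordinate $\zeta$ changes, according to one of the equations
$$\dot\zeta=\beta(t)g(p),\qquad \dot\zeta=\beta(t)g(p)u,\qquad \dot\zeta=\beta(t)g(p)v.$$
Here $g$ does not depend on $\zeta$, and $\beta\ge0$ is a fixed smooth bump, rescaled to have integral $1$ and support in the interior of the stage. The first equation is a *shift* by $g$. The other two are *moves of size $g\ge0$*: the owner of the move can add any number in $[-g,g]$ to $\zeta$ by a constant control.

We use nine payoff vectors $o,a_1,\dots,a_6,b_1,b_2$, called *types*. The players rank them as follows:
$$\begin{aligned}\text{I}:&\quad o<b_2<a_6<a_4<a_3<a_5<a_1<a_2<b_1,\\ \text{II}:&\quad o<b_1<a_3<a_2<a_6<a_1<a_4<a_5<b_2.\end{aligned}$$
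The type with ranks $n_1,n_2\in\{0,\dots,8\}$ in these lists is the vector $(3+n_1/2,\ 6+n_2/4)$.

Let $G_j(a)$ be the better of $a$ and $a_j$, for player I if $j$ is odd and for player II if $j$ is even. Put $G=G_1\circ\dots\circ G_6$. Applying $G_6,\dots,G_1$ in turn to $a_1$ gives $a_1,a_1,a_4,a_3,a_2,a_2$. Every other type is sent by $G_5\circ G_6$ to $a_5$, which survives until $G_1$ replaces it by $a_1$. Hence
$$G(a_1)=a_2,\qquad G(a)=a_1\quad\text{for }a\ne a_1.\tag{3}$$

### The interval $[0,1)$

Put
$$h_m=2^{-m-1},\qquad Y_m=e^{-\sqrt m},\qquad \mu_k=100^{-k-1}.$$
Rounds $k=0,1,2,\dots$ are played in increasing order. Even rounds belong to II and odd rounds to I. Write $k=8m+j$ with $0\le j\le7$.

- If $j=0$, the round is a move in $z$ of size $\big(20-10\chi(|y|/Y_m-2)\big)\mu_k$.
- If $1\le j\le6$, it is a move in $z$ of size $10\mu_k$.
- If $j=7$, it is a move in $z$ of size $10\mu_k$, then a move in $y$ of size $6Y_m$, then a shift of $x$ by $-h_m\kappa(y/Y_{m+1})$.

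The $\nu$-th of these stages occupies $[1-\frac1\nu,1-\frac1{\nu+1}]$. Each derivative of $\beta$ grows polynomially in $m$, whereas $g$ and each of its derivatives decay faster than any power of $m$. So the vector fields extend smoothly to $t=1$, where they vanish to infinite order. They do not depend on $z$.

To round $k=8m+j$ we attach labelled open sets in a plane with coordinates $(x,r)$.

- The *wall* $\{15\mu_k<|r|<17\mu_k\}$ has label $b_i$, where $i$ is the owner of the round.
- For $j=0$, the *exit* $\{|x|>2h_m,\ 2\mu_k<r<4\mu_k\}$ has label $b_2$.
- For $1\le j\le6$, the *exit* $\{x>h_m,\ 2\mu_k<r<4\mu_k\}$ has label $a_j$.
- For $j=7$ there is no exit.

Put $a_7=b_1$ and $a_8=b_2$. Let $U_n\subset\mathbb R\times(-1,1)$ be the union of the sets labelled $a_n$, for $n=1,\dots,8$.

### The interval $[1,2]$

This part of the game produces the discontinuous pattern $(U_n)$ from smooth payoffs. Put
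$$\tilde U=\bigcup_{n=1}^8\{(x,y):(x,y-3n)\in U_n\}.$$
Choose smooth functions $\rho,w,\alpha$ with bounded derivatives as follows.

The function $\rho:\mathbb R^2\to[-\frac12,\frac12]$ is positive on $\tilde U$, negative outside the closure of $\tilde U$, and satisfies $\rho\le\operatorname{dist}(\cdot,\mathbb R^2\setminus\tilde U)$. A series of bumps with sufficiently small coefficients has these properties. The functions $w:\mathbb R\to[-2,2]$ and $\alpha:\mathbb R\to[3,7]\times[6,8]$ satisfy $w(y)=y-3n$ and $\alpha(y)=a_n$ for $|y-3n|\le1$, $n=1,\dots,8$.

Write
$$\xi=(x,y,z),\qquad L=(2,9),\qquad M=(8,5),\qquad \lambda_l=100^l.$$
Eight *final rounds* are played in the order $l=7,6,\dots,0$. The owner $i_l$ is II for even $l$ and I for odd $l$. Final round $l$ begins with a move in $s$ of size $10\lambda_l$. It continues with the stages listed in the table, in which every size and every shift is multiplied by $\chi(s/\lambda_l)$.

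| $l$ | Further stages | $q_l(\xi)$ |
|---|---|---|
| 0 | none | $(1,2)$ |
| 1 | moves in $x$ and $y$ of size $240$; shift of $z$ by $-120$; move in $z$ of size $120$ | $L$ |
| 2 | none | $(1-\kappa(y))(1,1)+\kappa(y)M$ |
| 3 | move in $y$ of size $120$; shift of $z$ by $2\kappa(y-1)-1$ | $(1,1)$ |
| 4 | none | $(1,4)$ |
| 5 | none | $L$ |
| 6 | shift of $z$ by $-w(y)$; move in $z$ of size $1-\rho(x,y)$ | $\alpha(y)$ |
| 7 | move in $y$ of size $60$ | $o$ |

Let $\Gamma_l(\xi)$ be the set reachable from $\xi$ by the further stages when $\chi(s/\lambda_l)=1$. Put $\eta(\xi)=\chi(x)\chi(y)\chi(z)$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The terminal payoff is
$$\sigma(\xi,s)=\chi(s)\big(9,\,1+2\eta(\xi)\big)+\sum_{l=0}^7\Big[\chi\Big(\frac{s}{\lambda_l}-3\Big)q_l(\xi)+10\,\chi\Big(\frac{|s|}{\lambda_l}-16\Big)e_{i_l}\Big].$$
The bumps in this formula have disjoint supports, and $q_l(\xi)\in[1,9]^2$.

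## 5. Oscillation of the set of values

An $\varepsilon$-value is also an $\varepsilon'$-value for $\varepsilon'>\varepsilon$, so we take $\varepsilon=\varepsilon_0$. Throughout this section $\mathcal T$ is an $\varepsilon$-value of one of two kinds: a *function*, or a *closure* as in statement 2.

The symbols $\approx$ and $\gtrsim$ mean equality and inequality up to $C\varepsilon$. Only finitely many constants $C$ arise. They depend on the game alone, and $\varepsilon_0$ is chosen small compared with their reciprocals.

By (S1) and (S2), every $J\in\mathcal T(t,p)$ is $\approx$ the value of $\sigma$ at a terminal state reachable from $(t,p)$. In particular $\mathcal T$ is bounded. Applying (S2) and (S3) stage by stage gives the following rule.

**(B)** Let $[t,t']$ consist of consecutive stages of one round with owner $i$, and let $J\in\mathcal T(t,p)$. Then $J\approx J'$ for some reachable $p'$ and some $J'\in\mathcal T(t',p')$. Moreover, for *every* reachable $p'$ there is $J'\in\mathcal T(t',p')$ with $J_i\gtrsim J'_i$.

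**Lemma 1.** *Let $t$ be the beginning of a stage and $J\in\mathcal T(t,p)$. Let $E$ be the set of $p'$ such that all of $\mathcal T(t,p')$ lies within $3\varepsilon$ of $J$. For a function, $p\in E$. For a closure, $p$ lies in the closure of the interior of $E$.*

*Proof.* The first claim is trivial. For the second, choose $t'>t$ such that the dynamics vanish from $t$ until some time later than $t'$. By (S2), some $J'\in\mathcal T(t',p)$ is within $\varepsilon$ of $J$.

Arbitrarily near $(t',p)$ there is $(t'',p')\in\Omega$ with $|c(t'',p')-J'|<\varepsilon$. Since $c$ is continuous on $\Omega$, all values of $\mathcal T$ near $(t'',p')$ are within $\varepsilon$ of $J'$. Now (S2) on $[t,t'']$ shows that a neighborhood of $p'$ lies in $E$. ∎

### The final rounds

Let $\tau_l$ be the beginning of final round $l$, so that $\tau_7=1$, and put $\tau_{-1}=2$. For $l\ge0$, let $A_l(\xi)$ be the set of vectors in
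$$\bigcup_{|s|\le100\lambda_l}\mathcal T(\tau_l,\xi,s)$$
that give the opponent of $i_l$ at least $\frac12$. Put $A_{-1}(\xi)=\mathcal T(2,\xi,0)$.

**Lemma 2.** *Let $0\le l\le7$ and $i=i_l$. Elements of $A_l(\xi)$ occur only at $|s|\le6\lambda_l$, and $\mathcal T(\tau_l,\xi,s)\subset A_l(\xi)$ for $|s|\le4\lambda_l$. Every $J\in A_l(\xi)$ satisfies:*

*(a) $J\approx q_l(\xi)$, or $J\approx J'$ for some $J'\in A_{l-1}(\xi')$ with $\xi'\in\Gamma_l(\xi)$;*

*(b) $J_i\gtrsim q_l(\xi)_i$, and $J_i\gtrsim\inf\{J'_i:J'\in\mathcal T(\tau_{l-1},\xi',s')\}$ whenever $\xi'\in\Gamma_l(\xi)$ and $|s'|\le\lambda_l/2$.*

*In particular, $J_i\gtrsim\inf\{J_i':J'\in A_{l-1}(\xi')\}$ for every $\xi'\in\Gamma_l(\xi)$.*

*Proof.* We use induction on $l$. Write $\lambda=\lambda_l$, and let $J\in\mathcal T(\tau_l,\xi,s)$ with $|s|\le100\lambda$. After the first move of the round, $s$ changes by less than $\lambda/9$ in total. If $|s|\ge\lambda$ from then on, $\xi$ never changes.

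If $|s|\ge26\lambda$, every reachable terminal payoff gives the opponent $0$. If $6\lambda\le|s|\le26\lambda$, the owner can move to $16\lambda$ or $-16\lambda$, so $J_i\gtrsim10$. Every value of $\sigma$ with $\sigma_i>9$ gives the opponent $0$. In both cases $J\notin A_l(\xi)$.

Let $|s|\le6\lambda$. The owner can move to $3\lambda$, where all values are $\approx q_l(\xi)$, and to any $s'$ with $|s'|\le\lambda/2$. So (B) gives (b), and in particular $J_i\gtrsim1$. Also, $J\approx J'\in\mathcal T(\tau_{l-1},\xi',s')$ for some reachable $(\xi',s')$. For $l\ge1$ there are three cases.

- If $|s'|\le\lambda/2$, then $\xi'\in\Gamma_l(\xi)$. Since $J_i'\gtrsim1$ and $i$ is the opponent of $i_{l-1}$, we have $J'\in A_{l-1}(\xi')$.
- If $\lambda/2<|s'|\le14\lambda$, every reachable terminal payoff has the form $\gamma q_l(\xi)$ with $\gamma\in[0,1]$. Thus $J\approx\gamma q_l(\xi)$, and (b) forces $\gamma\approx1$.
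- If $|s'|>14\lambda$, the opponent's payoff is $\approx0$, so $J\notin A_l(\xi)$. This case cannot occur when $|s|\le4\lambda$.

For $l=0$, separate the first two cases at $|s'|=1$ instead. In the first case $J\approx\gamma(9,1+2\eta(\xi))$, and (b) with $s'=0$ forces $\gamma\approx1$.

Finally, by induction a vector satisfying (a) is $\approx$ a point of $[1,9]^2$, so it belongs to $A_l(\xi)$. The last assertion of the lemma is (b) with $s'=0$. ∎

**Proposition 1.** *There is $\theta\in[-1,0]$ with the following property. For $|\xi|\le30$ and $|s|\le1$, every $J\in\mathcal T(1,\xi,s)$ is $\approx$ one of the nine types. If this type is $a_n$, $1\le n\le8$, then $(x,z-\theta)\in\overline{U_n}$. If it is $o$, then $(x,z-\theta)\notin\bigcup_nU_n$.*

*Proof.* We apply Lemma 2 round by round. Put $R=\{9\}\times[2,3]$. We write $A\approx R$ if every element of $A$ is $\approx$ a point of $R$, and similarly for single vectors.

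*Round 0.* Every element of $A_0(\xi)$ is $\approx(1,2)$ or $\approx R$. The second alternative requires $\eta(\xi)>0$, hence $|\xi|<1$. It holds at $\xi=0$. Define
$$\theta=\inf\{z:\ A_0(x,y,z)\text{ has an element}\approx R\text{ for some }x,y\}\in[-1,0].$$

*Round 1, for $|\xi|\le210$.* Every element of $A_1(\xi)$ is $\approx L$ or $\approx R$. This round cannot increase $z$, so $A_1\approx L$ for $z<\theta$.

Let $z>\theta$. There is $(\xi',s')$ with $|\xi'|<1$, $z'<z$ and $|s'|<7$ at which $\mathcal T(\tau_0,\cdot)$ has an element $\approx R$. By Lemma 1 we may choose this state so that all its elements are $\approx R$. Since $\xi'\in\Gamma_1(\xi)$, Lemma 2(b) gives $A_1\approx R$.

*Round 2, for $|\xi|\le210$.* Every element is $\approx L$, $\approx R$ or $\approx q_2(\xi)$. For $y\ge0$ it is $\approx L$ or $\approx M$. If $z<\theta$, then $A_2\approx L$. If $z>\theta$, then $A_2\approx R$ for $y\le-1$, and $A_2\approx M$ for $y\ge0$.

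*Round 3, for $|\xi|\le90$.* Here $|z'-z|\le1$, with $z'=z-1$ for $y'\le0$ and $z'=z+1$ for $y'=1$. Thus $A_3\approx L$ for $z<\theta-1$. For $z>\theta+1$, the choice $y'=-1$ gives $A_3\approx R$. For $|z-\theta|<1$, every choice leads to $L$ or $M$, and $y'=1$ leads to $M$ only. So $A_3\approx M$.

*Rounds 4 and 5, for $|\xi|\le90$.* In these three regions player II replaces $R$ by $(1,4)$ and keeps $L$ and $M$. Player I then replaces $(1,4)$ by $L$ and keeps $M$. Hence
$$A_5\approx M\ \text{ for }|z-\theta|<1,\qquad A_5\approx L\ \text{ for }|z-\theta|>1.$$
For every $z$, Lemma 2(a) shows that an element of $A_5$ is $\approx L$ or has second coordinate $\lesssim5$.

*Round 6, for $|x|,|z|\le30$ and $|y|\le90$.* The second coordinate of $\alpha(y)$ lies in $[6,8]$, so every element is $\approx\alpha(y)$ or $\approx L$. Put $d=|z-\theta-w(y)|$. The largest reachable value of $|z'-\theta|$ is $d+1-\rho(x,y)$. Therefore $A_6\approx\alpha(y)$ if $d<\rho(x,y)$, and $A_6\approx L$ if $d>\rho(x,y)$.

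*Round 7, for $|\xi|\le30$.* Player I prefers $o$ to $L$. So each $J\in A_7(\xi)$ is $\approx o$, or $\approx\alpha(y')$ for some $y'$ with
$$|z-\theta-w(y')|\le\rho(x,y').$$
In the second case $\rho(x,y')\ge0$. Hence $|y'-3n|\le1$ for some $n$, with $\alpha(y')=a_n$ and $(x,w(y'))\in\overline{U_n}$. The bound of $\rho$ by the distance gives $(x,z-\theta)\in\overline{U_n}$.

Conversely, let $(x,z-\theta)\in U_n$. For $y'=3n+z-\theta$ we have $A_6(x,y',z)\approx a_n$. Player I prefers $a_n$ to $o$, so $J\approx o$ is impossible. Since $\mathcal T(1,\xi,s)\subset A_7(\xi)$ for $|s|\le1$, the proof is complete. ∎

### The rounds before time 1

Use the coordinate $r=z-\theta$. Consider positions with $t\le1$, $|x|\le1$, $|y|\le9$, $|r|\le2$, $|s|<1$, and the positions reachable from them up to time $1$. Since $\sum Y_m\le3$, they all satisfy $|\xi|\le30$.

One application of (S2) with $t'=1$, followed by Proposition 1, shows that every value at such a position is $\approx$ a type that occurs at a reachable state at time $1$. The error does not depend on the round. We may therefore speak of the types that *occur* at a position, and say that a type *stands alone* if no other occurs there.

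The rankings are strict, so rule (B) becomes exact. Every type at the beginning of the interval occurs at some reachable end state. It is at least as good for the owner as any type that stands alone at a reachable end state.

Let $t_k$ be the beginning of round $k$, and $t_k'$ the end of its move in $z$. In the next two lemmas $k=8m+j$, $\mu=\mu_k$, the owner is $i$, and $x,y,s$ are fixed. Call the exit of the round *available* if $1\le j\le6$ and $x>h_m$, or if $j=0$ and $x\notin(0,2h_m)$.

**Lemma 3.** *At time $t_k'$ the following holds.*

*(a) Only $b_i$ and $o$ can occur for $5\mu\le|r|\le120\mu$, and $b_i$ stands alone at $|r|=16\mu$.*

*(b) Let $|y|\le3Y_m$, and let $x$ not be a dyadic rational. If the exit is available, only its label and $o$ can occur for $\mu\le|r|\le14\mu$, and the label stands alone at $r=3\mu$. Otherwise only $o$ occurs in this range.*

*Proof.* Between $t'_k$ and $1$, the coordinate $r$ changes by less than $\mu/4$, and the increment of $x$ lies in $[-2h_m,0]$. In particular, the closure of an unavailable exit cannot be reached. Proposition 1 gives all claims except that the label of an available exit stands alone at $r=3\mu$.

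To prove this claim, note that both increments $0$ and $-2h_m$ of $x$ can be attained. Player I chooses $y=-2Y_{n+1}$, respectively $y=2Y_{n+1}$, in every round $8n+7$ with $n\ge m$. So some motion with $r\equiv3\mu$ ends inside the exit. The exit is open, so its label stands alone on this motion at times close to $1$.

Only the label and $o$ can occur on the motion, and both players prefer the label. Applying (B) backwards over finitely many stages shows that the label stands alone at $t_k'$. ∎

**Lemma 4.** *Let $\ell\in[10\mu,20\mu]$ be the size of the move in $z$ in round $k$.*

*(a) At time $t_k$, the type $b_i$ stands alone at $|r|=16\mu$. If $\ell=20\mu$, only $b_i$ and $o$ can occur for $|r|\le100\mu$.*

*(b) Suppose that at time $t'_k$ a type $a\neq o$ is the best for $i$ among those occurring for $|r|\le14\mu$, and that it stands alone at some point with $|r|\le4\mu$. Then at time $t_k$ only $a,b_i,o$ can occur for $|r|\le100\mu$. If $\ell=10\mu$, then $a$ stands alone for $|r|\le4\mu$.*

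*Proof.* We use (B) and Lemma 3(a). From $26\mu\le|r|\le100\mu$ the owner reaches only $b_i$ and $o$. From $6\mu\le|r|\le26\mu$ he reaches $16\mu$ or $-16\mu$, so his best type $b_i$ stands alone. If $\ell=20\mu$, the same is true for $|r|\le6\mu$. This proves (a).

Under the assumption of (b), from $|r|\le6\mu$ he reaches the point where $a$ stands alone. So only $a$ and $b_i$ can occur there. If $\ell=10\mu$ and $|r|\le4\mu$, he cannot leave $[-14\mu,14\mu]$, so only $a$ occurs. ∎

For $(x,s)\in(0,2h_m)\times(-1,1)$, let $D_m(x,s)$ be the set of the following states at time $t_{8m+8}$, with $|r|<\mu_{8m+7}$:
$$\begin{aligned}&(x,\ y',r,s),&&-3Y_{m+1}<y'<-Y_{m+1},\\&(x-h_m,\ y',r,s),&&Y_{m+1}<y'<3Y_{m+1}.\end{aligned}$$
Let $W_m(x,s)$ be the best type for player I that occurs on $D_m(x,s)$. By Lemma 4(a), it is at least as good for him as $b_2$. Put
$$V_m(x,s)=\begin{cases}W_m(x,s),&x\le h_m,\\ G(W_m(x,s)),&x>h_m.\end{cases}$$

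Call $(x,s)$ *$m$-regular* if $x$ is not a dyadic rational and every type occurring on $D_m(x,s)$ stands alone somewhere on it. For a function, the second requirement always holds.

For a closure, the points that are not $m$-regular form a meager set. Indeed, fix a type, and let $O$ be the interior of the set of $(x,s)$ for which it stands alone somewhere on $D_m(x,s)$. The conditions on $y'$ and $r$ are open. By Lemma 1, every $(x,s)$ for which the type occurs on $D_m(x,s)$ lies in $\overline O$, and $\overline O\setminus O$ is nowhere dense.

**Lemma 5.** *Let $(x,s)$ be $m$-regular and $|y|\le3Y_m$. At time $t_{8m}$ only $V_m(x,s)$, $b_2$ and $o$ can occur for $|r|\le100\mu_{8m}$. If $\frac32Y_m\le|y|\le\frac52Y_m$, then $V_m(x,s)$ stands alone for $|r|\le4\mu_{8m}$. If $(x\bmod h_m,s)$ is $(m+1)$-regular, then*
$$W_m(x,s)=V_{m+1}(x\bmod h_m,\ s).\tag{4}$$

*Proof.* Consider round $k=8m+7$ after its move in $z$, with $|r|<\mu_k$. Player I can reach every point of $D_m(x,s)$ with this $r$. Any other choice of $y'$ makes the size of the next move equal to $20\mu_{k+1}$. By Lemma 4(a), such a choice leads only to $b_2$ or $o$.

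So at time $t_k'$ no type occurring for $|r|<\mu_k$ is better for I than $W_m$, and by regularity $W_m$ stands alone at some such $r$. For $\mu_k\le|r|\le14\mu_k$ only $o$ occurs, by Lemma 3(b). Hence Lemma 4(b) applies with $a=W_m$.

Next take $k=8m+j$ for $j=6,\dots,1$, noting that $t_k'=t_{k+1}$ and $\mu_k=100\mu_{k+1}$. Suppose Lemma 4(b) has been applied to round $k+1$ with the type $a$. At time $t_k'$ this type stands alone at $r=0$. Any other type occurring for $|r|\le\mu_k$ is one of the two lowest for the owner of round $k$, so it is not better for him than $a$. By Lemma 3(b), Lemma 4(b) applies to round $k$ with $a$ if $x<h_m$, and with $G_j(a)$ if $x>h_m$.

After these six rounds the type is $V_m(x,s)$. The exit of round $8m$ is unavailable, so one more application of Lemma 4(b) gives the first two claims.

Exactly one of $x$ and $x-h_m$ lies in $(0,h_m)=(0,2h_{m+1})$. Over the other one, the exit of round $8m+8$ is available, so Lemma 4(b) with $a=b_2$ leaves only $b_2$ and $o$. Over $x\bmod h_m$, the first two claims for $m+1$ show that the best type for I is $V_{m+1}(x\bmod h_m,s)$. This proves (4). ∎

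**Proof of Theorem 1.** Let $\Sigma$ be the set of $(x,s)\in(0,1)\times(-1,1)$ such that $(x\bmod2^{-m},s)$ is $m$-regular for every $m\ge0$. For a function, $\Sigma$ contains all points whose $x$ is not a dyadic rational. For a closure, $\Sigma$ is residual.

Let $\omega_1,\omega_2,\dots$ be the binary digits of $x$. Iterating (4), we obtain on $\Sigma$
$$V_0(x,s)=G^{\,\omega_1+\dots+\omega_m}\big(V_m(x\bmod2^{-m},s)\big).$$
Some digit equals $1$, so (3) gives $V_0(x,s)\in\{a_1,a_2\}$. If $\omega_m=0$ and $(x+2^{-m},s)\in\Sigma$, then
$$V_0(x+2^{-m},s)=G(V_0(x,s))\ne V_0(x,s).\tag{5}$$
By Lemma 5, $V_0(x,s)$ stands alone at time $0$ whenever $|y-2|<\frac12$ and $|z-\theta|<\frac1{25}$.

*Statement 1.* The vectors $a_1$ and $a_2$ differ by $\frac12$ in each coordinate. The dynamics vanish on some interval $[0,\delta]$, so $|c(t,p)-c(0,p)|\le\varepsilon$ there by (S2). Thus (5) gives (2) with
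$$B=\{(y,z,s):|y-2|<\tfrac12,\ |z-\theta|<\tfrac1{25},\ |s|<1\}.$$
Suppose the bounded function $c_i$ were measurable. By continuity of translations in $L^1_{\rm loc}$, the integral over $\Pi$ of the left-hand side of (2) would tend to $0$ as $m\to\infty$. But (2) holds on half of $\Pi$ for every $m$, a contradiction.

*Statement 2.* Suppose that the closure $\mathcal T$ is an $\varepsilon$-value. Being closed and bounded, it is upper semicontinuous. Fix $(x_*,s_*)\in\Sigma$. Then one and the same type stands alone at time $0$ throughout a neighborhood of $(x_*,2,\theta,s_*)$.

Hence $V_0$ is constant on $\Sigma\cap(I\times I')$ for some dyadic interval $I$ of length $2^{-m+1}$ and some open interval $I'$. By the Baire theorem there is $(x,s)\in\Sigma$ with $x$ in the left half of $I$, $s\in I'$ and $(x+2^{-m},s)\in\Sigma$. This contradicts (5). ∎
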